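# The Price of Hidden Rationality: Can a Defender Counter Deception without Knowing the Attacker's Limit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker can mislead a learning defender by imitating a Quantal Response model that is less rational than itself. Nguyen and Yadav found a universal optimal defense against such an attacker, but it requires the highest rationality that the attacker can imitate. This paper studies the case in which that limit is private. We measure the worst-case factor that the defender loses relative to facing an honest attacker of known rationality, in security games with $T$ targets. There are three main results. First, when learning is exact, ignoring deception costs a factor between $T-1$ and $T$, while the best defense function costs $\Theta(\sqrt T)$. General Stackelberg games admit no such improvement. Second, against an expected-utility attacker, a fair coin or a little learning noise reduces the factor to $2$, which is asymptotically optimal. Third, against a maximin attacker, any atomless learning noise lets the defender make honesty optimal at no cost.

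## 1 Introduction

Security agencies often fit a behavior model to past attacks and plan their patrols against it. In the widely used Quantal Response (QR) model [10], the fitted quantity is a rationality parameter $\lambda$. An attacker who anticipates this can imitate whichever $\lambda$ leads to the patrols it likes best [12]. Nguyen and Yadav [14] let the attacker imitate any $\lambda\in[0,\lambda^{max}]$, and let the defender learn the imitated value up to an error $\delta$. They show that a defense function with two strategies is optimal, and that further knowledge about the error is worthless.

Their defense function is computed from $\lambda^{max}$. It is natural to read this limit as the attacker's true rationality, since a skilled attacker can feign clumsiness while a clumsy one cannot feign skill. But true rationality is what the defender set out to learn. The attacker also has reason to hide it: in the experiments of [14], its utility against the optimal defense falls as $\lambda^{max}$ grows.

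We therefore treat $\lambda^{max}$ as private, with no prior. We first show that no defense function can then guarantee a fixed fraction of the optimum of [14]. We turn to the *price of deception*, the worst-case factor by which the defender falls short of her utility against an honest attacker of known rationality. Our contributions determine this price in four settings.

| Defender | Learning | Worst-case price |
|---|---|---|
| Ignores deception | Exact | Between $T-1$ and $T$ (Theorem 1) |
| Best defense function | Exact | Between $\sqrt T-\frac12$ and $2\sqrt T+2$ (Theorem 2) |
| Best defense function | Noisy, expected-utility attacker | Between $2-7/\sqrt{\ln T}$ and $2$ (Theorem 3) |
| Best defense function | Noisy, maximin attacker | $1$ (Theorem 4) |

The last two rows are limits as $\delta\to0$ in each game. No bound depends on the payoffs, the number of resources or the range of possible rationalities. Theorem 2 is the main technical result. Together, the rows show that learning noise, which has no effect on the optimum when $\lambda^{max}$ is known, can improve the defender's guarantee by a factor of order $\sqrt T$ when it is private.

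## 2 Related Work

Imitation of a QR model, and defense functions that counter it, were introduced by Nguyen et al. [12] and extended to uncertain learning in [14]. Both papers take the range of imitable values as known. A variant in which only part of the attack data is manipulated appears in [11].

Other work lets a perfectly rational attacker imitate false payoffs [7,8,13]. Gan et al. [7] define the *efficiency of a policy* and optimize it over a finite set of payoff types. Our price is the reciprocal of their measure, applied to rationality types. Randomized policies against imitation appear in [7,8]. We know of no earlier worst-case bound for a private rationality limit.

Our problem is an instance of mechanism design with partial verification [9]. Zhang et al. [16] compute Bayesian-optimal mechanisms when all types share the same preferences, and show that randomization can help without bound. Bergemann et al. [1] study agents who can conceal capabilities but cannot counterfeit them. We use the standard fact from this literature that more capable types must receive weakly higher utility. The idea behind Theorem 4, that a designer can exploit an agent's pessimism, is known from ambiguous mechanisms, contracts and persuasion [2–5]. Here the ambiguity comes from the defender's own learning error. Replacing a lottery by a fine partition of an atomless signal, as in Theorem 3(b), is classical purification [6].

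## 3 Background

**Stackelberg Security Games (SSGs).** A defender protects $T\ge2$ targets with $L$ resources, where $1\le L<T$. Her strategies are the coverage vectors in $\mathbf X=\{\mathbf x\in[0,1]^T:\sum_t x_t\le L\}$. An attack on target $t$ gives the defender and the attacker, respectively,
$$d_t(x_t)=x_tR^d_t+(1-x_t)P^d_t,\qquad u_t(x_t)=x_tP^a_t+(1-x_t)R^a_t,$$
where $R^d_t>P^d_t$ and $R^a_t>P^a_t$. As in [7], the defender's payoffs are shifted so that $P^d_t\ge0$, which makes ratios meaningful.

**Quantal Response (QR).** For $\lambda\ge0$, let $w_t(\mathbf x,\lambda)=e^{\lambda u_t(x_t)}$ and $Z(\mathbf x,\lambda)=\sum_t w_t(\mathbf x,\lambda)$. Target $t$ is attacked with probability $q_t=w_t/Z$. The expected utilities are $U^d(\mathbf x,\lambda)=\sum_tq_td_t(x_t)$ and $U^a(\mathbf x,\lambda)=\sum_tq_tu_t(x_t)$. Differentiation gives
$$\partial_\lambda\ln Z=U^a,\qquad \partial_\lambda\ln q_t=u_t-U^a,\qquad \partial_\lambda U^a=\mathrm{Var}_q(u)\ge0. \tag{1}$$
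The monotonicity of $U^a$ was noted in [12]. Define
$$V(\lambda)=\max_{\mathbf x}U^d(\mathbf x,\lambda),\qquad \underline U(\lambda)=\min_{\mathbf x}U^a(\mathbf x,\lambda),\qquad \overline U(\lambda)=\max_{\mathbf x}U^a(\mathbf x,\lambda).$$
All three are continuous, $V$ is positive, and $\underline U,\overline U$ are nondecreasing. Among the strategies attaining $V(\lambda)$, let $\mathbf x(\lambda)$ be one that the attacker likes best.

**Observation 1.** *If $\lambda\le\mu$, then $U^d(\mathbf x,\lambda)\ge U^d(\mathbf x,\mu)/T$ for every $\mathbf x$.*

*Proof.* Adding a constant to all attacker payoffs does not change $q$, so assume $\max_tu_t(x_t)=0$. Then $w_t(\mathbf x,\lambda)\ge w_t(\mathbf x,\mu)$, $Z(\mathbf x,\lambda)\le T$ and $Z(\mathbf x,\mu)\ge1$. Hence $q_t(\mathbf x,\lambda)\ge q_t(\mathbf x,\mu)/T$, and the claim follows from $d_t\ge0$. ∎

## 4 Attacker Deception with a Private Limit

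We write $\theta$ for $\lambda^{max}$ and call it the attacker's *type*. The defender knows only that $\theta\in[0,\Lambda]$, where $\Lambda<\infty$ is part of the game. She commits to a *defense function* $\mathcal H:[0,\infty)\to\mathbf X$. The attacker then imitates some $\lambda\in[0,\theta]$. The defender learns a value $\ell$, drawn from a distribution $F_\lambda$ on $J(\lambda)=[\max\{\lambda-\delta,0\},\lambda+\delta]$, and plays $\mathcal H(\ell)$. We call $(F_\lambda)$ the *noise*, and take $\mathcal H$ to be Borel when $\delta>0$.

The defender receives $W^d(\lambda)=\mathbb E_{\ell\sim F_\lambda}U^d(\mathcal H(\ell),\lambda)$. A *maximin attacker*, as in [14], and an *expected-utility attacker* respectively maximize
$$W^a(\lambda)=\inf_{\ell\in J(\lambda)}U^a(\mathcal H(\ell),\lambda)\qquad\text{and}\qquad W^a(\lambda)=\mathbb E_{\ell\sim F_\lambda}U^a(\mathcal H(\ell),\lambda).$$
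The two coincide when learning is *exact*, that is, when $\delta=0$.

We consider defense functions against which every type has an optimal deception. As in [7], ties favor the defender: $U^d_{\mathcal H}(\theta)$ is the supremum of $W^d$ over the optimal deceptions of type $\theta$. A higher type has more options, so **the attacker's optimal utility is nondecreasing in its type**. All our lower bounds rest on this fact.

For a known type and a maximin attacker, Theorem 3 of [14] states that the defender's optimal utility is
$$C(\theta)=\max\{U^d(\mathbf x,\lambda):\mathbf x\in\mathbf X,\ 0\le\lambda\le\theta,\ U^a(\mathbf x,\lambda)\ge\underline U(\theta)\}.$$
This value cannot be approximated when the type is private. The proof is in Appendix A.

**Proposition 1.** *For every $\epsilon>0$ there is a three-target SSG in which, for any $\delta$, any noise and either kind of attacker, every defense function has $U^d_{\mathcal H}(\theta)\le\epsilon\, C(\theta)$ for some $\theta$.*

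This leads to our research question:

*How much of the utility available against an honest attacker can be secured against all types at once?*

Accordingly, the *price* of $\mathcal H$ is $\sup_{\theta\in[0,\Lambda]}V(\theta)/U^d_{\mathcal H}(\theta)$.

### 4.1 A Family of Hard Games

For $0<D\le T-1$ and small $\gamma>0$, the game $G(D,\gamma)$ has $L=1$, $\Lambda=\gamma^{-2}$ and the following payoffs.

| Target | $R^a$ | $P^a$ | $R^d$ | $P^d$ |
|---|---|---|---|---|
| $1$ (lure) | $1$ | $0$ | $1+\gamma$ | $1$ |
| $2$ (trap) | $3\gamma$ | $2\gamma$ | $D+\gamma$ | $D$ |
| $3,\dots,T$ (decoys) | $\gamma$ | $0$ | $\gamma$ | $0$ |

The defender would like an attack on the trap, but only a very rational attacker distinguishes it from the decoys. Against a less rational one she would leave the lure open, and the attacker much prefers that outcome. Rescaling the attacker's payoffs turns $\Lambda$ into any desired positive number.

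Below, $o(1)$ refers to $\gamma\to0$ with $T$ and $D$ fixed, uniformly in $\mathbf x$ and $\lambda$. Let $\theta_0=\ln(1/\gamma)$.

**Lemma 1.** *In $G(D,\gamma)$:*

*(a) $V(\Lambda)\ge D-o(1)$, and $V(\theta)\ge e^\theta/(e^\theta+T)-o(1)$ for $\theta\le\theta_0$.*

*(b) If $\lambda\le\theta_0$ and $U^a(\mathbf x,\lambda)\le\sqrt\gamma$, then $U^d(\mathbf x,\lambda)\le(D+1)/T+o(1)$.*

*(c) For any $\lambda$, if $U^a(\mathbf x,\lambda)\ge\sqrt\gamma$, then $U^d(\mathbf x,\lambda)\le1+o(1)$.*

*Proof.* (a) If the lure is fully covered, the trap leads every other target by at least $\gamma$, and $\Lambda\gamma\to\infty$. If nothing is covered and $\theta\le\theta_0$, the lure has weight $e^\theta$ and every other target has weight $1+o(1)$.

(b) All $u_t$ are nonnegative, and the largest has probability at least $1/T$. So all are at most $T\sqrt\gamma$. Since $\theta_0\sqrt\gamma\to0$, the attack is uniform up to $o(1)$.

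(c) For small $\gamma$ we must have $u_1\ge\sqrt\gamma$. If $\lambda\ge\gamma^{-3/4}$, then $q_1=1-o(1)$. Otherwise $\lambda\gamma\to0$, so targets $2,\dots,T$ all have weight $1+o(1)$. Conditional on an attack on one of them, the defender then gets $D/(T-1)+o(1)\le1+o(1)$. ∎

### 4.2 The Price of Ignoring Deception

**Theorem 1.** *With exact learning, the naive defense function $\mathcal H(\lambda)=\mathbf x(\lambda)$ has price at most $T$. For every $\epsilon>0$, its price exceeds $T-1-\epsilon$ in some SSG with $T$ targets.*

*Proof.* Optimal deceptions exist because $U^a(\mathbf x(\lambda),\lambda)$ is upper semicontinuous. Whichever $\lambda\le\theta$ is imitated, Observation 1 gives $V(\lambda)\ge V(\theta)/T$.

Now take $G(D,\gamma)$ with $D$ slightly below $T-1$. By Lemma 1(a), $V(\theta_0)\ge1-o(1)$. Since $(D+1)/T<1$, part (b) forces $U^a(\mathbf x(\theta_0),\theta_0)>\sqrt\gamma$. Type $\Lambda$ earns at least this much. By part (c) it leaves the defender at most $1+o(1)$, while $V(\Lambda)\ge D-o(1)$. ∎

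## 5 Defender Counter-Deception with Exact Learning

**Main Result.** The best defense function reduces the price from order $T$ to order $\sqrt T$.

**Theorem 2.** *With exact learning, every SSG with $T$ targets has a defense function of price at most $2\sqrt T+2$. For every $\epsilon>0$, there is an SSG with $T$ targets in which every defense function has price at least $\sqrt T-\frac12-\epsilon$.*

The improvement depends on the structure of security games. Our definitions and the upper bound of Theorem 1 apply to any bimatrix game with $T$ attacker actions and nonnegative defender payoffs. In that class the naive defender is already asymptotically optimal, as Appendix B shows.

**Proposition 2.** *There are such bimatrix games in which, with exact learning, every defense function has price at least $(1-o(1))T$ as $T\to\infty$.*

The square root arises as follows. Suppose a high type prefers the outcome meant for a low type. If the high type is worth at most about $\sqrt T$ times as much to the defender, she can tolerate the imitation. If it is worth more, Observation 1 lets her use the high type's strategy against the low type as well. The difficulty is to make these choices consistently for the types in between.

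The proof has three parts: (i) the attacker utilities that the defender can afford against one type form an interval; (ii) these intervals satisfy an inequality involving three types; and (iii) the inequality yields a nondecreasing utility schedule for the attacker. Throughout,
$$\rho=\frac1{2\sqrt T+2},\qquad\text{so that}\qquad\rho<\frac14\quad\text{and}\quad\rho^2T=\frac{(1-2\rho)^2}4\le\frac{1-\rho}4. \tag{2}$$

### 5.1 Analyzing Good Strategies

Call $\mathbf x$ *good for $\lambda$* if $U^d(\mathbf x,\lambda)\ge\rho V(\lambda)$. The next lemma uses the change of variables of Yang et al. [15].

**Lemma 2.** *The set $\{U^a(\mathbf x,\lambda):\mathbf x\text{ is good for }\lambda\}$ is a compact interval, denoted by $[lo(\lambda),hi(\lambda)]$.*

*Proof.* The good strategies form a nonempty compact set, so it suffices to show that this set is connected. For $\lambda=0$ it is convex.

For $\lambda>0$, join two good strategies by the path along which the weight vector $(w_t)$ moves linearly. The coverage of $t$ is a convex decreasing function of $w_t$. It therefore stays between its endpoint values and below their linear interpolation, so the path stays in $\mathbf X$. Moreover, $w_td_t=w_t(\alpha_t-\beta_t\ln w_t)$ for constants $\alpha_t$ and $\beta_t>0$, which is concave in $w_t$. Thus $\sum_tw_t(d_t-\rho V(\lambda))$ is concave along the path. It is nonnegative at both ends, hence throughout. ∎

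**Observation 2.** *If $\lambda\le\mu$ and $V(\lambda)<\rho V(\mu)$, then $\mathbf x(\mu)$ is good for $\lambda$.*

Indeed, Observation 1 and (2) give $U^d(\mathbf x(\mu),\lambda)\ge V(\mu)/T\ge\rho^2V(\mu)>\rho V(\lambda)$.

### 5.2 A Three-Type Inequality

**Lemma 3.** *Let $\theta_1\le\theta_2\le\theta_3$ and $V_i=V(\theta_i)$. If $V_1<\rho V_3$ and $V_2\le V_3$, then $lo(\theta_1)\le hi(\theta_2)$.*

*Proof.* Suppose that $lo(\theta_1)>hi(\theta_2)$. Since $U^a$ is nondecreasing in $\lambda$, no strategy is then good for both $\theta_1$ and $\theta_2$. We will construct one that is.

Let $\mathbf x=\mathbf x(\theta_2)$ and $\mathbf y=\mathbf x(\theta_3)$. By Observation 2, $\mathbf y$ is good for $\theta_1$, and hence not for $\theta_2$. Likewise, $\mathbf x$ is good for $\theta_2$ and not for $\theta_1$. Put $h=U^a(\mathbf y,\theta_2)$. Then
$$h\ge U^a(\mathbf y,\theta_1)\ge lo(\theta_1)>hi(\theta_2)\ge U^a(\mathbf x,\theta_2). \tag{3}$$

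We first find a target that is valuable to both players. If $u_s(y_s)\le h$, then $q_s(\mathbf y,\cdot)$ is nonincreasing on $[\theta_2,\theta_3]$ by (1). Together, such targets therefore contribute at most $U^d(\mathbf y,\theta_2)<\rho V_2\le\rho V_3$ to $U^d(\mathbf y,\theta_3)=V_3$. So some target $t$ satisfies
$$u_t(y_t)>h\qquad\text{and}\qquad b:=d_t(y_t)>(1-\rho)V_3.$$
By (2),
$$\rho V_1<\rho^2V_3<\frac b{4T}. \tag{4}$$
Shift all attacker payoffs so that $u_t(y_t)=0$. By (3), both $U^a(\mathbf x,\lambda)$ and $U^a(\mathbf y,\lambda)$ are now negative for $\lambda\le\theta_2$. Since $Z=T$ at $\lambda=0$, (1) gives
$$Z(\mathbf x,\lambda)\le T\quad\text{and}\quad Z(\mathbf y,\lambda)\le T\qquad\text{for all }\lambda\le\theta_2. \tag{5}$$

**Case 1: $x_t\ge y_t$.** Let $\mathbf z$ agree with $\mathbf x$ except that $z_t=y_t$. Then $\mathbf z\in\mathbf X$, target $t$ has weight $1$ under $\mathbf z$, and $Z(\mathbf z,\lambda)\le Z(\mathbf x,\lambda)+1$. Hence $U^d(\mathbf z,\theta_1)\ge b/(T+1)$, and $\mathbf z$ is good for $\theta_1$ by (4).

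In this case $u_t(x_t)\le0$. Since $\mathbf x$ is not good for $\theta_1$, (4) and (5) give
$$d_t(x_t)\,w_t(\mathbf x,\theta_2)\le d_t(x_t)\,w_t(\mathbf x,\theta_1)\le Z(\mathbf x,\theta_1)\,U^d(\mathbf x,\theta_1)\le b/4.$$
Consequently,
$$U^d(\mathbf z,\theta_2)\ge\frac{V_2Z(\mathbf x,\theta_2)-b/4+b}{Z(\mathbf x,\theta_2)+1}\ge\min\{V_2,\,3b/4\}\ge\rho V_2.$$
So $\mathbf z$ is also good for $\theta_2$.

**Case 2: $x_t<y_t$.** Let $\mathbf c=(\mathbf x+\mathbf y)/2$. Set $z_t=c_t$, and $z_s=\min\{x_s,c_s\}$ for $s\ne t$. Then $0\le\mathbf z\le\mathbf c$, so $\mathbf z\in\mathbf X$. Each $z_s$ equals $x_s$ or $c_s$, and $w_s(\mathbf c,\lambda)=\sqrt{w_s(\mathbf x,\lambda)w_s(\mathbf y,\lambda)}$. By Cauchy–Schwarz and (5),
$$Z(\mathbf z,\lambda)\le Z(\mathbf x,\lambda)+\sqrt{T\,Z(\mathbf x,\lambda)}\qquad\text{for all }\lambda\le\theta_2. \tag{6}$$
In particular, $Z(\mathbf z,\theta_1)\le2T$. Also $u_t(z_t)\ge0$ and $d_t(z_t)\ge b/2$. Hence $U^d(\mathbf z,\theta_1)\ge b/(4T)$, and $\mathbf z$ is good for $\theta_1$ by (4).

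Now evaluate everything at $\theta_2$, and write $Z=Z(\mathbf x,\theta_2)$. Since $u_t(x_t)>0$, we have $1\le Z\le T$. By (6), $Z(\mathbf z,\theta_2)$ is at most $(1+\sqrt T)Z$ and at most $2\sqrt{TZ}$. We compare $\mathbf z$ with $\mathbf x$ target by target.

- For $s\ne t$ we have $x_s/2\le z_s\le x_s$. Thus $d_s(z_s)\ge d_s(x_s)/2$, because $P^d_s\ge0$, and $q_s(\mathbf z)\ge q_s(\mathbf x)/(1+\sqrt T)$.
- For $t$ we have $d_t(z_t)\ge d_t(x_t)$ and
$$q_t(\mathbf z)\ge\frac{\sqrt{w_t(\mathbf x)}}{2\sqrt{TZ}}=\frac{\sqrt{q_t(\mathbf x)}}{2\sqrt T}\ge\rho\,q_t(\mathbf x).$$

Every target keeps at least a $\rho$ fraction of its contribution to $U^d(\mathbf x,\theta_2)=V_2$. So $\mathbf z$ is good for $\theta_2$.

In both cases we have a contradiction. ∎

### 5.3 Completing the Proof of Theorem 2

**Upper bound.** Call $\lambda\in[0,\Lambda]$ *safe* if $V(\lambda)\ge\rho V(\mu)$ for all $\mu\in[\lambda,\Lambda]$. These are the values that the defender can allow higher types to imitate. They form a closed set, so
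$$K(\theta)=\{(\mathbf x,\lambda):\lambda\le\theta,\ \lambda\text{ is safe},\ U^d(\mathbf x,\lambda)=V(\lambda)\}$$
is compact. With the convention $\max\emptyset=-\infty$, define the nondecreasing functions
$$A(\theta)=\max_{(\mathbf x,\lambda)\in K(\theta)}U^a(\mathbf x,\lambda),\qquad g(\theta)=\max\Big\{A(\theta),\ \sup_{\lambda\le\theta}lo(\lambda)\Big\}.$$

**Observation 3.** *For every $\theta\in[0,\Lambda]$, $g(\theta)\le\max\{A(\theta),hi(\theta)\}$.*

*Proof.* We bound $lo(\lambda)$ for each $\lambda\le\theta$. If $\lambda$ is safe, then $lo(\lambda)\le U^a(\mathbf x(\lambda),\lambda)\le A(\theta)$. Otherwise let $\mu$ maximize $V$ on $[\lambda,\Lambda]$. Then $\mu$ is safe and $V(\lambda)<\rho V(\mu)$. If $\mu\le\theta$, Observation 2 gives
$$lo(\lambda)\le U^a(\mathbf x(\mu),\lambda)\le U^a(\mathbf x(\mu),\mu)\le A(\theta).$$
If $\mu>\theta$, Lemma 3 applies to $(\lambda,\theta,\mu)$ and gives $lo(\lambda)\le hi(\theta)$. ∎

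For $\lambda\in[0,\Lambda]$, let $\mathcal H(\lambda)$ be an optimal solution of
$$(\mathbf P_\lambda):\qquad\max_{\mathbf x\in\mathbf X}\ U^d(\mathbf x,\lambda)\quad\text{s.t.}\quad U^a(\mathbf x,\lambda)=\min\{g(\lambda),hi(\lambda)\}.$$
The required attacker utility lies in $[lo(\lambda),hi(\lambda)]$. By Lemma 2, the program is feasible and $\mathcal H(\lambda)$ is good for $\lambda$.

Fix a type $\theta$. Any deception $\lambda\le\theta$ earns it at most $g(\lambda)\le g(\theta)$. We exhibit a deception that earns exactly $g(\theta)$ and leaves the defender at least $\rho V(\theta)$.

If $g(\theta)\le hi(\theta)$, honest play does so.

If $g(\theta)>hi(\theta)$, Observation 3 gives $g(\theta)=A(\theta)=U^a(\mathbf x,\lambda)$ for some $(\mathbf x,\lambda)\in K(\theta)$. Then
$$g(\lambda)\ge A(\lambda)\ge U^a(\mathbf x,\lambda)=g(\theta)\ge g(\lambda),$$
so these quantities are equal. They are at most $hi(\lambda)$, because $\mathbf x$ is good for $\lambda$. Thus $\mathbf x$ is feasible for $(\mathbf P_\lambda)$. Imitating $\lambda$ therefore gives the attacker $g(\theta)$ and the defender $V(\lambda)$, which is at least $\rho V(\theta)$ since $\lambda$ is safe.

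Hence the price of $\mathcal H$ is at most $1/\rho=2\sqrt T+2$.

**Lower bound.** Take $G(D,\gamma)$ with $D=\sqrt T-\frac12$, so that $D\le T-1$ and $D(D+1)<T$. Fix any defense function. If the optimal utility of type $\theta_0$ is below $\sqrt\gamma$, then Lemma 1(a,b) gives a price of at least $T/(D+1)-o(1)\ge D-o(1)$. Otherwise type $\Lambda$ also earns at least $\sqrt\gamma$, and Lemma 1(a,c) gives a price of at least $D-o(1)$. ∎

*Remark.* The upper bound uses only that $\mathbf X$ is compact, convex and closed under lowering coverage. It therefore holds under any scheduling constraints that allow part of a schedule to be dropped.

## 6 Counter-Deception under Uncertainty

### 6.1 Expected-Utility Attackers

A *randomized* defense function maps each learning outcome to a lottery over $\mathbf X$. The attacker chooses $\lambda$ before the draw and responds to the coverage vector drawn. Since QR is nonlinear, a lottery differs from its average coverage vector.

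**Theorem 3.** *Suppose that the attacker maximizes expected utility.*

*(a) With exact learning, every SSG has a randomized defense function of price at most $2$. It tosses one fair coin, and honesty is optimal for every type.*

*(b) For every SSG and $\epsilon>0$ there is a $\delta_0>0$ with the following property. If $0<\delta<\delta_0$ and the noise has densities $f_\lambda$ that vary continuously in $L^1$, then some deterministic, piecewise-constant defense function has price at most $2+\epsilon$.*

*(c) For every $T\ge3$ there is an SSG with $T$ targets in which every randomized defense function has price at least $2-7/\sqrt{\ln T}$, for any $\delta$ and any noise.*

Uniform noise on $J(\lambda)$ satisfies the hypothesis of (b).

*Proof.* (a) Since $\mathbf X$ is connected, $U^a(\cdot,\lambda)$ takes every value in $[\underline U(\lambda),\overline U(\lambda)]$. Choose a *mirror strategy* $\mathbf x'(\lambda)$ with
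$$U^a(\mathbf x'(\lambda),\lambda)=\underline U(\lambda)+\overline U(\lambda)-U^a(\mathbf x(\lambda),\lambda).$$
On learning $\lambda$, play $\mathbf x(\lambda)$ or $\mathbf x'(\lambda)$ with equal probability. Then $W^a=(\underline U+\overline U)/2$ is nondecreasing, so honesty is optimal. Also $W^d\ge V/2$.

(b) Fix a small $\kappa>0$ and a strategy $\mathbf x^0$ under which the $u_t$ are not all equal. Let $\mathcal L(\mu)$ play $\mathbf x(\mu),\mathbf x'(\mu),\mathbf x^0$ with probabilities $\frac{1-\kappa}2,\frac{1-\kappa}2,\kappa$. Against parameter $\mu$, this lottery gives the defender at least $(1-\kappa)V(\mu)/2$. It gives the attacker
$$m(\mu)=\tfrac{1-\kappa}2\big(\underline U(\mu)+\overline U(\mu)\big)+\kappa\,U^a(\mathbf x^0,\mu),$$
which is continuous and, by (1), strictly increasing.

Cut the learning space into cells $[\mu,\mu+\eta)$ with $\eta\le\delta$. Split each cell into three intervals in the proportions above, and assign to them the three strategies of $\mathcal L(\mu)$.

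Let $\bar f_\lambda$ be $f_\lambda$ averaged over each cell. Cell averaging is an $L^1$ contraction that converges strongly to the identity as $\eta\to0$, and $\{f_\lambda:\lambda\le\Lambda\}$ is compact. So we may choose $\eta$ with $\|f_\lambda-\bar f_\lambda\|_1\le\delta$ for all $\lambda$. Under $\bar f_\lambda$, the defender plays a mixture of lotteries $\mathcal L(\mu)$ with $|\mu-\lambda|\le2\delta$. Uniform continuity now gives
$$W^a(\lambda)=m(\lambda)+o(1),\qquad W^d(\lambda)\ge\tfrac{1-\kappa}2V(\lambda)-o(1)$$
as $\delta\to0$, uniformly in $\lambda$ and in the noise.

Since $W^a$ is continuous, each type $\theta$ has an optimal deception $\lambda$. It satisfies $m(\lambda)\ge m(\theta)-o(1)$, and hence $\lambda=\theta-o(1)$ uniformly in $\theta$. As $V$ is continuous and positive, the price is at most $2/(1-\kappa)+o(1)$.

(c) Take $G(\sqrt T,\gamma)$. Let $k=\sqrt{\ln T}$ and $\theta_1=\ln(kT)\ge k^2$. For $\lambda\le\theta_1$ we have $Z\ge T$, so $q_2\le1/T+o(1)$ and $q_1\le ke^{-\theta_1(1-u_1)}$. The second bound gives $q_1(1-u_1)\le k/\theta_1\le1/k$. Since $q_1u_1\le U^a$ and $1/\sqrt T\le1/k$,
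$$U^d\le q_1+\sqrt T\,q_2+o(1)\le U^a+2/k+o(1)\qquad\text{for }\lambda\le\theta_1. \tag{7}$$
For all $\lambda$ we also have
$$U^d/\sqrt T\le1-U^a+1/k+o(1). \tag{8}$$
If $U^a\ge\sqrt\gamma$, this follows from Lemma 1(c) and $U^a\le1$. Otherwise it follows from $U^d\le\sqrt T+\gamma$.

Both inequalities are affine in $(U^a,U^d)$, so they survive averaging over lotteries and noise. Let $a_1\le a_2$ be the optimal utilities of types $\theta_1$ and $\Lambda$, and let $P$ be the price, which is at least $1$ because of type $0$. Lemma 1(a), (7) and (8) give
$$\frac{1-1/k}P\le a_1+\frac2k+o(1),\qquad\frac1P\le1-a_2+\frac1k+o(1).$$
Adding them yields $P\ge2-7/(k+3)-o(1)$, which exceeds $2-7/k$ for small $\gamma$. ∎

### 6.2 Maximin Attackers

A maximin attacker reacts to every possible learning outcome, however unlikely. The defender can therefore place punishments on outcomes of probability zero.

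**Theorem 4.** *Let $\delta>0$ and let the attacker be maximin. For every Borel function $\mathcal G:[0,\infty)\to\mathbf X$, there is a defense function $\mathcal H$, equal to $\mathcal G$ outside a countable set, against which honesty is optimal for every type. Under any atomless noise, $\mathcal H$ earns at least what $\mathcal G$ earns against an honest attacker.*

*In particular, for every SSG and $\epsilon>0$, and all sufficiently small $\delta>0$, a single defense function has price at most $1+\epsilon$ under every atomless noise.*

*Proof.* For rational $\ell$, let $\mathcal H(\ell)$ minimize $U^a(\cdot,\ell)$. Elsewhere let $\mathcal H=\mathcal G$. For every rational $\ell\in[\lambda,\lambda+\delta]$,
$$\underline U(\lambda)\le W^a(\lambda)\le U^a(\mathcal H(\ell),\lambda)\le U^a(\mathcal H(\ell),\ell)=\underline U(\ell).$$
Letting $\ell\downarrow\lambda$ gives $W^a=\underline U$. This function is nondecreasing, so honesty is optimal. Under atomless noise, $\mathcal H(\ell)=\mathcal G(\ell)$ almost surely.

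For the last claim take $\mathcal G(\ell)=\mathbf x(\delta\lfloor\ell/\delta\rfloor)$. An honest type $\theta$ then meets a strategy that is optimal for a parameter within $2\delta$ of $\theta$. Uniform continuity of $U^d$ and positivity of $V$ finish the proof. ∎

*Remark.* If no strategy makes all the $u_t$ equal, then $\underline U$ is strictly increasing and honesty is the unique optimum. Finitely many punishments give an approximate version. If they are placed only at multiples of some $\eta\le\delta$, the same inequalities show that no type gains by understating its rationality by $\eta$ or more.

The defender must know that the noise is atomless. The range $J(\lambda)$ alone is not enough.

**Corollary 1.** *In $G(\sqrt T-\frac12,\gamma)$ with a maximin attacker, for every $\delta$ and every defense function, some noise makes the price at least $\sqrt T-\frac12-o(1)$.*

*Proof.* Whenever $W^a(\lambda)<\sqrt\gamma$, let $F_\lambda$ be a point mass at some $\ell\in J(\lambda)$ with $U^a(\mathcal H(\ell),\lambda)<\sqrt\gamma$. For the remaining $\lambda$, every outcome has $U^a\ge\sqrt\gamma$. The lower-bound argument of Section 5.3 now applies unchanged. ∎

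Thus knowledge about the noise, which has no value when $\lambda^{max}$ is known [14], can be worth a factor of $\Omega(\sqrt T)$ when it is private.

## 7 Summary

When the attacker's rationality limit is private, deception costs a naive defender a factor of about $T$ in the worst case. With exact learning, the best defense function lowers this to $\Theta(\sqrt T)$. A little learning noise lowers it to $2$ against an expected-utility attacker and to $1$ against a maximin attacker. The last result relies on the attacker's extreme pessimism, and Theorem 3(c) shows that it fails for expected-utility attackers. The leading constant in Theorem 2 lies between $1$ and $2$, and its exact value remains open.

## Appendix A. Proof of Proposition 1

Take $L=1$, $\Lambda=2$ and a large number $M$. The attacker's payoffs $(R^a,P^a)$ at the three targets are $(3,2)$, $(1/M,0)$ and $(-M,-M-1)$. The defender's payoffs $(R^d,P^d)$ are $(e^{-2M},0)$ at the first two targets and $(2,1)$ at the third. Then $U^d(\mathbf x,\lambda)=\Theta(e^{-M\lambda})$, uniformly in $\mathbf x$ and $\lambda\in[0,2]$.

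For fixed $\lambda>0$ and $M\to\infty$, $U^a(\mathbf x,\lambda)$ converges uniformly in $\mathbf x$ to $u_1/(1+e^{-\lambda u_1})$, which is increasing in $u_1\in[2,3]$. So
$$\underline U(\lambda)\to\frac2{1+e^{-2\lambda}},\qquad\overline U(\lambda)\to\frac3{1+e^{-3\lambda}}.$$
For large $M$ it follows that
$$\underline U(1)<\overline U(0.15)\qquad\text{and}\qquad\overline U(0.2)<\underline U(2)<\overline U(0.25),$$
since the five limits are approximately $1.762$, $1.832$, $1.937$, $1.964$ and $2.038$. Therefore $C(1)=\Omega(e^{-0.15M})$ and $C(2)=\Omega(e^{-0.25M})$.

For any defense function and either kind of attacker, $\underline U\le W^a\le\overline U$. If every optimal deception of type $2$ exceeds $1$, then $U^d_{\mathcal H}(2)/C(2)=O(e^{-0.75M})$. Otherwise type $1$ can earn at least $\underline U(2)>\overline U(0.2)$. All of its optimal deceptions then exceed $0.2$, so $U^d_{\mathcal H}(1)/C(1)=O(e^{-0.05M})$. Letting $M\to\infty$ completes the proof. ∎

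## Appendix B. Proof of Proposition 2

For large $T$, let $k=\lceil\ln^2T\rceil$, $n=T-k$ and $r=n^{1/k}$. Then $n/r^{3/2}=(1-o(1))T$ as $T\to\infty$, so it suffices to force a price of at least $n/r^{3/2}$. From now on $T$ is fixed, and asymptotic notation refers to a parameter $N\to\infty$.

**The game.** The defender has $k$ actions, and $\mathbf x$ is a distribution over them. Put
$$a(\mathbf x)=N^{k+1}x_1+\sum_{j=2}^kN^jx_j,\qquad\gamma_j=N^{-k-2j},\qquad\theta_j=N/\gamma_j,\qquad\Lambda=\theta_k.$$
The attacker has $n$ decoy actions, each paying it $a(\mathbf x)$ and paying the defender $0$. It also has $k$ special actions. Special action $j$ pays it $a(\mathbf x)+\gamma_jx_j-(1-x_j)$ and pays the defender $r^jx_j$. All payoffs are affine in $\mathbf x$, so this is a bimatrix game.

We always have $|U^a(\mathbf x,\lambda)-a(\mathbf x)|\le1$. Playing pure action $i$ shows that $V(\theta_i)\ge r^i-o(1)$.

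**Possible outcomes.** Call $\mathbf x$ *$j$-pure* if $x_j>1-\gamma_j$. Suppose that some defense function has price below $n/r^{3/2}$. Then each type $\theta_i$ has an optimal deception whose outcome $(\mathbf x,\lambda)$ satisfies
$$U^d(\mathbf x,\lambda)\ge r^{i+3/2}/n-o(1). \tag{9}$$
There are three possibilities.

1. $\mathbf x$ is $1$-pure. Then $U^a\ge N^{k+1}-2$ and $U^d\le r+o(1)$.
2. $\mathbf x$ is $j$-pure for some $2\le j\le i$. Then $U^a\le N^i+2$.
3. $\mathbf x$ is not $j$-pure for any $j\le i$. The special actions $j\le i$ are then no better for the attacker than the decoys. Those with $j>i$ lead the decoys by at most $\gamma_j$, and $\lambda\gamma_j\le1/N$. For large $N$, each special action thus has probability at most $1/n$, so $U^d\le\sum_jr^jx_j/n$. By (9), $\sum_{j\ge i+2}x_j=\Omega(1)$. This requires $i\le k-2$ and gives $U^a=\Omega(N^{i+2})$.

**Contradiction.** We claim that type $\theta_i$ earns $\Omega(N^{i+2})$ for every $i\le k-1$. Possibilities 1 and 3 both give this bound. Possibility 2 is vacuous for $i=1$. For $2\le i\le k$ it is excluded by induction, since type $\theta_i$ earns at least as much as type $\theta_{i-1}$, namely $\Omega(N^{i+1})$.

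For type $\theta_k$, only possibility 1 remains, so $U^d\le r+o(1)$. But $r^k=n$, so (9) demands $U^d\ge r^{3/2}-o(1)$. Since $r>1$, this is impossible for large $N$. ∎
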